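\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,hmargin=3cm,vmargin=3.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\d}{\mathrm d}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{Sym}}
\newcommand{\Id}{\mathrm{Id}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Martingale transport and volatility bands]{Sharp bounds for the approximation of volatility bands by martingale transport penalties}
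\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fuhrmann, Kupper and Nendel showed that iterating a risk evaluation whose penalty dominates a martingale transport cost leads to a volatility control problem. We ask how far this domination can be strengthened to an equality. Let the penalty be a coercive martingale transport cost on $\R^d$, with arbitrary dependence on the step size and the reference increment. Suppose that the limit allows, free of charge, all volatility matrices within distance $\ep\le1$ of the identity. We prove that its worst-case volatility is then at least of order $1+\ep^2\sqrt d$. For atomless reference laws this order is attained, while the optimum among costs that are even in the displacement is $\ep\sqrt d+O(\sqrt{\log d})$. If one admits $N$ further moment constraints, and transport balls whose rescaled displacements have squared length at most $R$, the lower bound becomes $1+\ep^2d/\sqrt{d+N+\ep^2\log R}$. This is sharp up to a constant for atomless reference laws, $\ep\le1/8$ and $R\ge5d$. Finally, for every $d\ge2$, no coercive martingale transport cost produces the Hamiltonian $\tr A^+$ of the standard uncertain volatility model.
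\end{abstract}

\maketitle

\section{Introduction}

Model uncertainty can be specified through a set of admissible coefficients, or through the cost of transporting a reference law to a competing one. In continuous time the second description turns into the first. Fuhrmann, Kupper and Nendel \cite{FKN26} make this precise for the one-step risk evaluations
\[
(I_hf)(x)=\sup_\nu\bigg(\int_{\R^d}f\big(\psi_h(x)+z\big)\,\nu(\d z)-\alpha_h(\nu)\bigg),
\]
where $\alpha_h$ penalizes deviations from a reference increment law $\mu_h$. Under their assumptions on $(\psi_h,\mu_h)$, the iterates of $I_h$ converge along subsequences to a convex monotone semigroup. Its generator is $Lf+g(\nabla f)$ if $\alpha_h$ dominates a suitably scaled transport cost, and $Lf+G(\nabla^2f)$ if $\alpha_h$ dominates a suitably scaled martingale transport cost. Here $L$ generates the reference dynamics, and the Hamiltonian $g$ or $G$ determines the dynamic risk measure.

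Transport enters these theorems only as a lower bound. One may hope for more, namely that every risk measure obtained in this way comes from a penalty that \emph{is} a transport cost. In the first-order case this is true, by the computation in \cite[Example 3.5]{FKN26} applied to the conjugate $g^*$. It is also true in the second-order case when $d=1$. We show that it fails in the second-order case for every $d\ge2$, and we determine the size of the failure.

\subsection{Main results}
The benchmark is the band of symmetric volatility matrices $\si$ with $|\si-\Id|\le\ep$ in operator norm, where $\ep\in(0,1]$. Its Hamiltonian is the Pucci operator
\begin{equation}\label{eq.M}
M_\ep(A):=\max_{|\si-\Id|\le\ep}\tr(A\si^2)=(1+\ep)^2\tr A^+-(1-\ep)^2\tr A^-.
\end{equation}
Volatility is measured in units in which the controlled noise is $\sqrt2\,\si\,\d W$. The inequality $G\ge M_\ep$ says that the limiting control problem allows the whole band at no cost. We measure what else it allows by the \emph{worst-case volatility}
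\[
s(G):=\sup\Big\{\sqrt{G(A)/\tr A}\,\Big|\,0\le A\le\Id,\ A\ne0\Big\}.
\]
For a coherent risk measure, this is the largest norm of an admissible volatility matrix. Within the class of \cite{FKN26} one can have $G\ge M_\ep$ and $s(G)=1+\ep$. The martingale Wasserstein penalties of \cite[Example 4.5]{FKN26} give functions of the largest eigenvalue, so for them $G\ge M_\ep$ forces $s(G)\ge(1+\ep)\sqrt d$.

We allow every Borel cost that satisfies the coercivity condition (C) of Section~\ref{sec.setup}. It may be infinite or asymmetric, and it may depend arbitrarily on $h$ and on the reference increment. For atomless $\mu_h$, Theorems \ref{thm.additive}, \ref{thm.nonlinear} and \ref{thm.upper} identify the infimum of $s(G)$ subject to $G\ge M_\ep$ as follows, where $\asymp$ hides absolute constants.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{p{0.46\textwidth}l}
\hline
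Penalty & Infimum of $s(G)$\\
\hline
Cost that is even in the displacement ($d\ge2$) & $\ep\sqrt d+O(\sqrt{\log d})$\\
Arbitrary cost & $\asymp1+\ep^2\sqrt d$\\
Cost with $N$ conditional moment constraints & $\asymp1+\ep^2d/\sqrt{d+N}$\\
Convex function of such a cost, of scale $R\ge5d$, for $\ep\le1/8$ & $\asymp1+\ep^2d/\sqrt{d+N+\ep^2\log R}$\\
\hline
\end{tabular}
\end{center}
The last row includes transport balls. The scale $R$, defined in \eqref{eq.scale}, controls the squared length of the rescaled displacements. The lower bounds hold for all reference laws, all $\ep\in(0,1]$ and all $R\ge1$.

Thus, for a band of fixed width, no transport cost improves on the martingale Wasserstein ball by more than a constant factor. A worst-case volatility that is bounded in $d$ requires $N+\log R$ to be at least of order $d^2$. Without these devices, the widest band that a transport cost can cover with bounded $s(G)$ has width of order $d^{-1/4}$. For even costs the threshold is $d^{-1/2}$, up to a logarithmic factor. Asymmetric costs do better because they can use the martingale condition in some coordinates to constrain the covariance in others.

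Our constants are large, so these estimates concern high dimensions. Theorem \ref{thm.exact} covers every $d\ge2$. It states that $G(A)=\tr A^+$, which belongs to the class of \cite{FKN26}, is not produced by any coercive martingale transport cost without further constraints.

\subsection{Related literature}
The passage from Wasserstein uncertainty to drift uncertainty goes back to \cite{BEK,FKN23}; see \cite{NNPS} for robust optimization problems. Second-order limits of constrained Wasserstein balls appear in \cite{BK} and \cite[Example 2.3]{BKS}, again with a Hamiltonian that depends only on the largest eigenvalue. Matsuda and Takemura \cite{MT} derive the Black--Scholes--Barenblatt equation of a finite set of price moves, which corresponds to a cost with values $0$ and $\infty$. Dolinsky, Nutz and Soner \cite{DNS} approximate general $G$-expectations by restricting the whole conditional covariance matrix, that is, $d(d+1)/2$ moments. These works compute the limit of a given scheme. We know of no earlier bound that applies to all transport penalties at once.

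Our lower bounds combine two known ideas. One is Gordon's escape theorem \cite{Gordon}, used as in Milman's low $M^*$-estimate. The other is the volume argument by which Blum and Kalai \cite{BlumKalai} analyze Cover's universal portfolio. It lets us replace a family of hedges by a single one. The constructions use random compressions in the trace norm. Related estimates occur in quantum information \cite{HMS} and, for rank one, in the matrix cube theorem \cite{BN}. The construction for balls is in the spirit of the approximation of convex bodies by polytopes with few vertices \cite{Barvinok}.

Section \ref{sec.setup} defines the penalties. Section \ref{sec.lower} contains the lower bounds and Section~\ref{sec.upper} the matching constructions. Exact representation is treated in Section \ref{sec.exact}. Two auxiliary lemmas are proved in the appendix.

\section{Setup and preliminaries}\label{sec.setup}

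Let $\sym^d$ be the space of symmetric $d\times d$ matrices with the Loewner order. We write $|A|$ for the operator norm and $\|A\|_1=\tr A^++\tr A^-$ for the trace norm, so that
\begin{equation}\label{eq.M2}
M_\ep(A)=(1+\ep^2)\tr A+2\ep\|A\|_1.
\end{equation}
The letter $C$ denotes positive absolute constants. Fix Borel probability measures $\mu_h$ on $\R^d$ for $h\in(0,1)$.

A \emph{transport penalization with $N\ge0$ side constraints} consists, for each $h$, of
\begin{itemize}
\item a Borel cost $\ph_h\colon\R^d\times\R^d\to[0,\infty]$ with $\ph_h(y,0)=0$;
\item a Borel map $q_h\colon\R^d\times\R^d\to\R^N$ with $q_h(y,0)=0$, and a closed convex set $Q_h\subset\R^N$ containing $0$;
\item a convex nondecreasing $\Phi_h\colon[0,\infty)\to[0,\infty]$ that is finite near $0$, with $\Phi_h(0)=0$.
\end{itemize}
Let $\Lambda_h(y)$ be the set of laws $\la$ on $\R^d$ under which $|x|^2$, $\ph_h(y,x)$ and $q_h(y,x)$ are integrable and
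\[
\int x\,\la(\d x)=0,\qquad\int q_h(y,x)\,\la(\d x)\in Q_h.
\]
A \emph{plan} is a measure $\pi(\d y,\d x)=\mu_h(\d y)\la_y(\d x)$, with $\la_y\in\Lambda_h(y)$ almost everywhere, for which
\[
\Sigma(\pi):=\int xx^\top\,\d\pi\quad\text{and}\quad J_h(\pi):=\int\ph_h\,\d\pi
\]
are finite. The penalty $\alpha_h(\nu)$ is the infimum of $h\Phi_h(J_h(\pi))$ over all plans under which $z=y+\sqrt{2h}\,x$ has law $\nu$.

The penalization is \emph{additive} if $\Phi_h(v)=v$. Additive penalizations with $N=0$ are the ordinary martingale transport costs. Transport balls correspond to $\Phi_h=\infty\cdot1_{(1,\infty)}$. We always assume the following coercivity condition.
\begin{enumerate}
\item[(C)] There is a convex nondecreasing $c\colon[0,\infty)\to\R$ with $c(v)/v\to\infty$ such that $\int c(|x|^2)\,\d\pi\le\Phi_h(J_h(\pi))$ for all $h$ and all plans $\pi$.
\end{enumerate}
It implies $c(0)\le0$ and Condition (P$'$) of \cite{FKN26}. We put $c^*(u):=\sup_{v\ge0}(uv-c(v))$. The penalization has \emph{scale} $R\ge1$ if
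\begin{equation}\label{eq.scale}
\int(|x|^2-R)^+\,\d\pi\le1+\Phi_h(J_h(\pi))\quad\text{for all $h$ and all plans $\pi$}.
\end{equation}
If $\ph_h(y,x)=\infty$ for $|x|^2>R$, then both (C) and \eqref{eq.scale} hold. In general, we may divide $c$ by a constant to get $c(0)\ge-1$, and then $R=\max\{1,c^*(1)\}$ is a scale.

By \cite[Remark 4.1 c)]{FKN26}, the matrix $\Sigma(\pi)$ depends only on $\mu_h$ and $\nu$. The function denoted there by $G_h/h$ is therefore
\[
\widehat G_h(A):=\sup_\pi\Big(\tr\big(A\Sigma(\pi)\big)-\Phi_h(J_h(\pi))\Big).
\]
The penalization \emph{attains} $G\colon\sym^d\to\R$ if $\widehat G_{h_i}\to G$ locally uniformly for some $h_i\to0$. These are the Hamiltonians in \cite[Theorems 4.4 and 5.3]{FKN26}. Our proofs use only this definition.

For fixed $h$ and $\beta\ge0$, let
\[
H_y^\beta(A):=\sup_{\la\in\Lambda_h(y)}\int\big(\langle Ax,x\rangle-\beta\ph_h(y,x)\big)\,\la(\d x).
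\]
By Lemma \ref{lem.interchange}, finitely supported laws suffice here, $H_y^\beta(A)$ is universally measurable in $(y,A)$, and
\begin{equation}\label{eq.interchange}
\sup_\pi\Big(\tr\big(A\Sigma(\pi)\big)-\beta J_h(\pi)\Big)=\int H_y^\beta(A)\,\mu_h(\d y).
\end{equation}
In particular, $\widehat G_h=\int H_y^1\,\mu_h(\d y)$ in the additive case.

We isolate the structure of $H_y^\beta$. Let $\Omega$ be a set, and let $\xi\colon\Omega\to\R^d$, $a\colon\Omega\to[0,\infty)$ and $b\colon\Omega\to\R^n$ have a common zero. Call a finitely supported law $\la$ on $\Omega$ \emph{feasible} if $\int b\,\d\la=0$. Then
\[
H(A):=\sup_{\la\text{ feasible}}\int\big(\langle A\xi,\xi\rangle-a\big)\,\d\la\in[0,\infty]
\]
is an \emph{elementary Hamiltonian of order $n$}. It is convex, lower semicontinuous and nondecreasing, and $H(0)=0$.

\begin{remark}\label{rem.setup}\
\begin{enumerate}
\item[a)] The function $H_y^\beta$ is elementary of order $d+N$. Take $\Omega=\{x\mid\ph_h(y,x)<\infty\}\times Q_h$ and $b(x,w)=(x,q_h(y,x)-w)$. If $N=0$ and $\ph_h(y,\cdot)$ is even, then every law can be symmetrized, so $H_y^\beta$ is elementary of order $0$.
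\item[b)] The formula $G(A)=\sup_x(\langle Ax,x\rangle-\ph(x))$ in \cite[Example 4.6]{FKN26} is valid for even $\ph$, but not in general. For $d=1$, $A=1$ and $\ph(x)=x^4+(x^-)^4$ it gives $1/4$, whereas $G(1)\le\sup_x(x^2-\ph(x)-mx)<1/4$ for small $m>0$.
\item[c)] Let $\alpha_h(\nu)=0$ if $\nu=\mu_h*\mathcal N(0,2h\Sigma)$ for some $0\le\Sigma\le\Id$, and $\alpha_h(\nu)=\infty$ otherwise. This penalty satisfies (P$'$) with $c(v)=v^2/(3d^2)-1$, and its Hamiltonian is $\tr A^+$. After rescaling, the class of \cite{FKN26} thus contains a Hamiltonian $G\ge M_\ep$ with $s(G)=1+\ep$.
\end{enumerate}
\end{remark}

Under $\P$ and $\E$, the vector $\theta$ is uniform on $S^{d-1}$, and $P$ is the orthogonal projection onto a uniform random subspace of dimension $k=\lceil d/2\rceil$. Put $P^\perp=\Id-P$. We use three standard facts for $d\ge4$. See \cite{Ledoux} for (F1) and (F3). Fact (F2) is \cite[Corollary 1.2]{Gordon} combined with Gaussian concentration.
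\begin{enumerate}
\item[(F1)] If $f$ is $1$-Lipschitz on $S^{d-1}$ for the geodesic distance, then $\operatorname{Var}f(\theta)\le2/d$ and $\P(f(\theta)\ge\E f(\theta)+t)\le e^{-dt^2/4}$ for $t\ge0$.
\item[(F2)] Let $T\subset S^{d-1}$ be closed and nonempty, and let $g$ be standard Gaussian in $\R^d$. If $t\ge0$ and $\E\max_{x\in T}\langle g,x\rangle\le\sqrt{d-k-1}-t$, then the range of $P$ meets $T$ with probability at most $e^{-t^2/2}$.
\item[(F3)] There is an absolute constant $\zeta\in(0,1]$ with the following property. If $r(P)$ is the Hilbert--Schmidt distance from $P$ to a closed set of rank $k$ projections of probability at least $1/2$, then $\E e^{\zeta d\,r(P)^2}\le C$.
\end{enumerate}

\section{Lower bounds}\label{sec.lower}

We compare the value of a Hamiltonian at a random matrix with $k$ positive and $d-k$ negative eigenvalues to its value at a random rank-one projection. For $M_\ep$ the first value will be of order $d$ times the second. For an elementary Hamiltonian of low order, such a gap is impossible.

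The first step removes the constraints. Each payoff $\langle\theta,x\rangle^2$ has its own Lagrange multiplier, or hedge. After the payoffs are scaled down, one multiplier serves many $\theta$. For $B\subset S^{d-1}$, write $\|x\|_B:=\sup_{v\in B}|\langle v,x\rangle|$.

\begin{lemma}\label{lem.hedge}
Let $H$ be elementary of order $n$, let $\gamma\in[0,\infty)$, and suppose that $p_0:=\P(H(\theta\theta^\top)\le\gamma)>0$. Let $\eta\in(0,1)$, or let $\eta=1$ and $n=0$. Then there is a closed set $B\subset S^{d-1}$ with $\P(\theta\in B)\ge(1-\eta)^np_0$, where $0^0=1$, such that
\[
H(A)\le\gamma\quad\text{whenever}\quad\langle Ax,x\rangle\le\eta\|x\|_B^2\ \text{ for all }x\in\R^d.
\]
\end{lemma}

\begin{proof}
Delete from $\Omega$ the points charged by no feasible law. This does not change $H$. Now $-b(\omega)$ belongs to the convex cone generated by $b(\Omega)$ for each $\omega$. Hence this cone is a linear space $E$, and $0$ is interior to $\operatorname{conv}b(\Omega)$ relative to $E$. For $m\in E$, put $\ell_m:=\gamma+a+\langle m,b\rangle$.

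Suppose that $H(\theta\theta^\top)\le\gamma$. The concave function
\[
w\mapsto\sup\bigg\{\int\big(\langle\theta,\xi\rangle^2-a\big)\,\d\la\,\bigg|\,\la\text{ finitely supported},\ \int b\,\d\la=w\bigg\}
\]
on $\operatorname{conv}b(\Omega)$ is finite at $0$, so it has a supergradient $m_\theta\in E$ there. Testing with Dirac measures gives $\langle\theta,\xi\rangle^2\le\ell_{m_\theta}$ on $\Omega$.

The closed convex set $K:=\{m\in E\mid\ell_m\ge0\text{ on }\Omega\}$ contains all $m_\theta$. It is bounded, because a recession direction has nonnegative inner product with $b(\Omega)$, and hence with all of $E$. Choose $m$ uniformly in $K$, with respect to Lebesgue measure on its affine hull. For each $\theta$ as above, we have $m\in\eta m_\theta+(1-\eta)K$ with probability at least $(1-\eta)^n$. In that case,
\begin{equation}\label{eq.hedge}
\eta\langle\theta,\xi\rangle^2\le\ell_m\quad\text{on }\Omega.
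\end{equation}
The pairs $(\theta,m)$ satisfying \eqref{eq.hedge} form a closed set. By Fubini's theorem, its section $B$ at some $m$ has probability at least $(1-\eta)^np_0$. For $A$ as in the statement, $\langle A\xi,\xi\rangle-a\le\gamma+\langle m,b\rangle$. Integration against feasible laws gives $H(A)\le\gamma$.
\end{proof}

Next, a vector with small seminorm $\|x\|_B$ cannot lean noticeably towards a random subspace.

\begin{lemma}\label{lem.escape}
Let $d\ge16$, and let $B\subset S^{d-1}$ be closed with $\P(\theta\in B)\ge p>0$. Put $\rho:=2\sqrt{\log(1/p)/d}+6\sqrt{(\log d)/d}$. With probability at least $1-d^{-3}$,
\[
|Px|-|P^\perp x|\le\sqrt2\,\big(\|x\|_B+\rho|x|\big)\quad\text{for all }x\in\R^d.
\]
\end{lemma}

\begin{proof}
Let $r_0:=2\sqrt{\log(1/p)/d}$ and $r:=5\sqrt{(\log d)/d}$. Consider an integer multiple $u\ge0$ of $d^{-1/2}$ for which $v:=\pi/4-u-r_0-r\ge0$ and $T:=\{x\in S^{d-1}\mid\|x\|_B\le\sin u\}$ is nonempty. Every point of $B$ has geodesic distance at least $\pi/2-u$ from $T$. By (F1),
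\[
\E\operatorname{dist}(\theta,T)\ge\pi/2-u-r_0.
\]
Let $T'$ be the closed $v$-neighbourhood of $T$, and let $f:=\operatorname{dist}(\theta,T')$. Then $\E f\ge\pi/4+r$, and $r\le\pi/4$. Taylor's formula and (F1) give
\[
\E\max_{x\in T'}\langle\theta,x\rangle=\E\cos f\le\cos(\E f)+\frac1d\le\frac{1-r}{\sqrt2}+\frac1d.
\]
Since $\E|g|\le\sqrt d$ and $\sqrt{d-k-1}\ge\sqrt{d/2}\,(1-3/d)$, it follows that
\[
\sqrt{d-k-1}-\E\max_{x\in T'}\langle g,x\rangle\ge\sqrt{d/2}\,(r-5/d)\ge\sqrt{8\log d}.
\]
By (F2), the range of $P$ meets $T'$ with probability at most $d^{-4}$. There are at most $d$ values of $u$, so with probability at least $1-d^{-3}$ it meets none of the sets $T'$.

On this event, let $x$ be a unit vector at angle $\chi\in[0,\pi/2]$ from the range of $P$. Round $\arcsin\|x\|_B$ up to a multiple $u$ of $d^{-1/2}$. Then $\chi\ge\pi/4-u-r_0-r$, trivially so if the right-hand side is negative. Hence $\pi/4-\chi\le\arcsin\|x\|_B+\rho$, and
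\[
|Px|-|P^\perp x|=\sqrt2\sin(\pi/4-\chi)\le\sqrt2\,(\|x\|_B+\rho).\qedhere
\]
\end{proof}

For $0<\tau<\ep<1$, our test matrix is
\[
A_P:=\frac{1-\tau}{1+\ep}\,P-\frac{1+\tau}{1-\ep}\,P^\perp\le\Id.
\]
Since $k\ge d/2$, formula \eqref{eq.M} gives
\begin{equation}\label{eq.test}
M_\ep(A_P)=k(1+\ep)(1-\tau)-(d-k)(1-\ep)(1+\tau)\ge d(\ep-\tau).
\end{equation}
We abbreviate $\overline H:=\E H(\theta\theta^\top)$.

\begin{proposition}\label{prop.key}
Let $d\ge16$ and let $H$ be elementary of order $n$. Let $\eta\in(0,1/2]$, or let $\eta=1$ and $n=0$. Suppose that
\[
4\sqrt{\eta n/d}+12\sqrt{(\log d)/d}\le\tau<\ep<1,
\]
and put $t:=\eta(\ep-\tau)$. Then $H(tA_P)\le\frac d{d-1}\overline H$ with probability at least $1-d^{-3}$. Consequently,
\begin{equation}\label{eq.key}
\E H(tA_P)\le\frac d{d-1}\,\E H(\theta\theta^\top)+d^{-3}H(\Id).
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $\gamma:=\frac d{d-1}\overline H$ is finite. By Markov's inequality, Lemma~\ref{lem.hedge} applies with $p_0\ge1/d$. It gives a set $B$ of probability at least $p:=e^{-2\eta n}/d$. For this $p$, the number $\rho$ in Lemma \ref{lem.escape} satisfies $\sqrt2\rho\le\tau$. As $|x|\le|Px|+|P^\perp x|$, with probability at least $1-d^{-3}$ we have
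\[
(1-\tau)|Px|\le\sqrt2\,\|x\|_B+(1+\tau)|P^\perp x|\quad\text{for all }x.
\]
The positive numbers $2(\ep-\tau)$ and $(1+\tau)(1-\ep)$ add up to $(1-\tau)(1+\ep)$. The Cauchy--Schwarz inequality with these weights yields
\[
\frac{1-\tau}{1+\ep}|Px|^2\le\frac{\|x\|_B^2}{\ep-\tau}+\frac{1+\tau}{1-\ep}|P^\perp x|^2.
\]
Thus $\langle tA_Px,x\rangle\le\eta\|x\|_B^2$, and so $H(tA_P)\le\gamma$. On the exceptional event, use $tA_P\le\Id$.
\end{proof}

Inequality \eqref{eq.key} is linear in $H$. It therefore survives both the integration in $y$ and the limit $h\to0$.

\begin{theorem}\label{thm.additive}
Let $\ep\in(0,1]$, and let $G\ge M_\ep$ be attained by an additive transport penalization with $N$ side constraints that satisfies \textup{(C)}.
\begin{enumerate}
\item[a)] We have $\displaystyle s(G)\ge\frac1C\Big(1+\frac{\ep^2d}{\sqrt{d+N}}\Big)$.
\item[b)] If $N=0$ and all $\ph_h(y,\cdot)$ are even, then $s(G)\ge\ep\sqrt d-13\sqrt{\log d}$.
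\end{enumerate}
\end{theorem}

\begin{proof}
Note that $s(G)\ge1$. Let $n=d+N$ in a) and $n=0$ in b). By Remark~\ref{rem.setup}~a), \eqref{eq.interchange} and Tonelli's theorem, \eqref{eq.key} holds for $\widehat G_h$ whenever the parameters are as in Proposition \ref{prop.key}. It then holds for $G$. With \eqref{eq.test} we obtain
\begin{equation}\label{eq.master}
\eta d(\ep-\tau)^2\le\Big(\frac d{d-1}+\frac1{d^2}\Big)s(G)^2\le\Big(1+\frac2d\Big)s(G)^2.
\end{equation}

a) Since $M_\ep$ is nondecreasing in $\ep$, we may assume $\ep\le1/2$ at the expense of the constant. If $d<16$ or $\ep<48\sqrt{(\log d)/d}$, then $\ep^2\sqrt d\le C$, and $s(G)\ge1$ suffices. There remains the case
\begin{equation}\label{eq.range}
d\ge16,\qquad48\sqrt{(\log d)/d}\le\ep\le1/2.
\end{equation}
Here Proposition \ref{prop.key} applies with
\begin{equation}\label{eq.parameters}
\eta=\frac{\ep^2d}{64n},\qquad\tau=\frac{3\ep}4,\qquad t=\frac{\ep^3d}{256n}.
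\end{equation}
The left-hand side of \eqref{eq.master} is then $\ep^4d^2/(1024n)$.

b) By monotonicity and continuity in $\ep$, we may assume $\ep<1$. Put $\tau=12\sqrt{(\log d)/d}$. The claim follows from $s(G)\ge1$ if $d<16$ or $\tau\ge\ep$. Otherwise \eqref{eq.master} with $\eta=1$ gives $s(G)\ge(1-1/d)\sqrt d\,(\ep-\tau)\ge\ep\sqrt d-13\sqrt{\log d}$.
\end{proof}

\begin{remark}
Moving part of the band into the reference model does not help. Indeed, $\E A_P$ is a multiple of $\Id$ with trace at most $1-\tau d\le0$. Hence \eqref{eq.key} also holds for $A\mapsto\tr(A\Sigma_0)$ when $\Sigma_0\ge0$. Theorem \ref{thm.additive} therefore remains true if $G$ is the sum of an attained Hamiltonian and such a linear function.
\end{remark}

For a transport ball, the whole budget can be spent on a small set of reference increments. The exceptional event in Proposition \ref{prop.key} then matters, and we need a better estimate on it.

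\begin{lemma}\label{lem.tail}
Assume \eqref{eq.range} and \eqref{eq.parameters} with $n\ge d$. For $R\ge1$, define
\[
A_P':=A_P-\frac\ep{32}\Id,\qquad\frac1{t'}:=\frac1t+\frac{512}{\zeta\ep}\Big(1+\frac{\log R}d\Big).
\]
Every elementary Hamiltonian of order $n$ satisfies $\E\min\{H(t'A_P'),R\}\le C(1+\overline H)$.
\end{lemma}

\begin{proof}
Let $\overline H<\infty$. By Proposition \ref{prop.key}, the closed set of rank $k$ projections $P'$ with $H(tA_{P'})\le2\overline H$ has probability at least $1/2$. Fix $P$. Let $P'$ be a nearest point of this set in the Hilbert--Schmidt norm, and let $r$ be the distance. Put $\delta:=\min\{\zeta r^2/2,1/4\}$. For a feasible $\la$, write
\[
\Sigma:=\int\xi\xi^\top\,\d\la,\qquad\ell:=\int a\,\d\la+15e^{\zeta dr^2}\overline H.
\]

For a unit vector $v$, the density of $\langle\theta,v\rangle$ at $u\in[-\frac34,\frac34]$ is at least $\frac{\sqrt d}4(1-u^2)^{(d-3)/2}\ge\frac{\sqrt d}4e^{-du^2}$. Integration over $\sqrt\delta\le|u|\le\sqrt\delta+d^{-1/2}$ gives
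\[
\P\big(\langle\theta,v\rangle^2\ge\delta\big)\ge e^{-2\delta d}/15.
\]
If $v$ is a top eigenvector of $\Sigma$, then $H(\theta\theta^\top)\ge\delta|\Sigma|-\int a\,\d\la$ on this event. Since $H\ge0$, we conclude that $\delta|\Sigma|\le\ell$.

The Hilbert--Schmidt norm of $A_P-A_{P'}$ is at most $4r$, and that of $\Sigma$ is at most $\sqrt{|\Sigma|\tr\Sigma}$. Hence
\[
\tr(A_P\Sigma)\le\frac\ell t+4r\sqrt{|\Sigma|\tr\Sigma}\le\frac\ell t+\frac\ep{32}\tr\Sigma+\frac{128r^2}\ep|\Sigma|.
\]
If $e^{\zeta dr^2}\le R$, then $r^2\le\frac{4\delta}\zeta(1+\frac{\log R}d)$, so that $t'\tr(A_P'\Sigma)\le\ell$. As $\la$ was arbitrary, $H(t'A_P')\le15e^{\zeta dr^2}\overline H$ in this case. In all cases,
\[
\min\{H(t'A_P'),R\}\le(1+15\overline H)e^{\zeta dr^2},
\]
and (F3) gives the claim.
\end{proof}

\begin{theorem}\label{thm.nonlinear}
Let $\ep\in(0,1]$, and let $G\ge M_\ep$ be attained by a transport penalization with $N$ side constraints that satisfies \textup{(C)} and has scale $R\ge1$. Then
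\[
s(G)\ge\frac1C\bigg(1+\frac{\ep^2d}{\sqrt{d+N+\ep^2\log R}}\bigg).
\]
\end{theorem}

\begin{proof}
As before, we may assume \eqref{eq.range}. Let $n=d+N$ and $s=s(G)\ge1$. Take $h=h_i$ with $i$ so large that $\widehat G_h(\theta\theta^\top)\le2s^2$ for all unit vectors $\theta$. For each $\theta$, the function
\[
w\mapsto\sup\big\{\langle\Sigma(\pi)\theta,\theta\rangle-\Phi_h(v)\,\big|\,v\ge0,\ J_h(\pi)\le v+w\big\}
\]
is concave and nondecreasing. It is larger than $-\infty$ near $0$ and equals $\widehat G_h(\theta\theta^\top)$ at $0$. Let $\beta_\theta\ge0$ be a supergradient at $0$. With $\Phi_h^*(\beta):=\sup_{v\ge0}(\beta v-\Phi_h(v))$, the supergradient inequality and \eqref{eq.interchange} give
\[
\Phi_h^*(\beta_\theta)+\int H_y^{\beta_\theta}(\theta\theta^\top)\,\mu_h(\d y)\le2s^2.
\]
Both terms are nonnegative. The function $\Phi_h^*$ is lower semicontinuous and tends to $\infty$, while $H_y^\beta$ is nonincreasing in $\beta$. Thus $\beta:=\sup_\theta\beta_\theta$ is finite, and
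\[
\Phi_h^*(\beta)\le2s^2,\qquad\int\E H_y^\beta(\theta\theta^\top)\,\mu_h(\d y)\le2s^2.
\]
For $A\le\Id$ and any plan $\pi$, Young's inequality and \eqref{eq.scale} imply
\begin{align*}
\tr\big(A\Sigma(\pi)\big)-2\Phi_h(J_h(\pi))
&\le1+\Phi_h^*(\beta)+\int\big(\langle Ax,x\rangle-\beta\ph_h-(|x|^2-R)^+\big)\,\d\pi\\
&\le3s^2+\int\min\{H_y^\beta(A),R\}\,\mu_h(\d y).
\end{align*}
The supremum of the left-hand side is $2\widehat G_h(A/2)$. Take $A=t'A_P'$, average with Lemma~\ref{lem.tail}, and let $i\to\infty$. This gives
\[
t'\,\E M_\ep(A_P')\le2\,\E G(t'A_P'/2)\le Cs^2.
\]
By sublinearity and \eqref{eq.test}, $M_\ep(A_P')\ge\ep d/4-\ep d/8$. The claim follows because $1/t'\le C(n+\ep^2\log R)/(\ep^3d)$.
\end{proof}

\section{Matching constructions}\label{sec.upper}

If $\mu_h$ is atomless, every law on a Euclidean space is the image of $\mu_h$ under a Borel map. We use the reference increment $y$ in this way as a source of randomness for the cost.

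\begin{theorem}\label{thm.upper}
Let all $\mu_h$ be atomless, and let $\ep\in(0,1]$ and $N\ge0$. In each of the following cases, a transport penalization of the stated kind satisfies \textup{(C)} and attains a sublinear $G\ge M_\ep$ with the stated bound.
\begin{enumerate}
\item[a)] It is additive, has even costs and no side constraints, and $s(G)\le1+\ep\sqrt d$.
\item[b)] It is additive, has $N$ side constraints and scale $5d$, and $s(G)\le C(1+\ep^2d/\sqrt{d+N})$.
\item[c)] For given $\ep\le1/8$ and $R\ge5d$, it has $N$ side constraints and scale $R$, and $s(G)\le C(1+\ep^2d/\sqrt{d+N+\ep^2\log R})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each cost below vanishes at $x=0$ and is infinite wherever no value is specified. It is finite only on a bounded set of displacements, uniformly in $h$ and $y$, so (C) holds. Side constraints that are not needed are taken to be trivial.

a) Let $g=g(y)$ be uniform on the sphere of radius $\sqrt d$. Let the cost vanish on the closed balls of radius $\ep\sqrt d$ around $g$ and $-g$. Then $G(A)$ is the expected maximum of $\langle Ax,x\rangle$ over the points of zero cost. For $|\si-\Id|\le\ep$, the choice $x=\si g$ gives $G(A)\ge\tr(A\si^2)$. For a unit vector $v$,
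\[
G(vv^\top)\le\E\big(|\langle g,v\rangle|+\ep\sqrt d\big)^2\le(1+\ep\sqrt d)^2.
\]
Sublinearity gives the bound on $s(G)$.

b) Let $j_0:=\lceil\max\{84^2\ep^2d,\sqrt d\}\rceil$. Put $j:=j_0$ if $j_0\le d/2$, and $j:=d$ otherwise. Then $j\le C(\ep^2d+\sqrt d)$, so it suffices to achieve
\begin{equation}\label{eq.goal}
s(G)^2\le C\Big(1+\frac{j^2}{d+N}\Big).
\end{equation}
If $j=d>N$, let the cost vanish for $|x|^2\le4d$. Then $G(A)=4d\,|A^+|\ge M_\ep(A)$ and $s(G)^2=4d$, which gives \eqref{eq.goal}. In all other cases,
\[
n_0:=\max\{N,d-j\}\ge\max\{j,(d+N)/3\}.
\]

Split the coordinates of $\R^j$ into $r\le1+2j^2/n_0$ blocks of size at most $\lfloor n_0/j\rfloor$. Let $D\Sigma$ be the block diagonal part of $\Sigma\in\sym^j$. The range of $D$ has dimension at most $n_0$, and we identify it with a subspace of $\R^{n_0}$. Set
\[
\kappa:=2(1+\ep^2)\frac dj,\qquad\mathcal D:=\{\Sigma\in\sym^j\mid\Sigma\ge0,\ D\Sigma\le\kappa\Id\}.
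\]
This compact convex set contains every $\Sigma$ with $0\le\Sigma\le\kappa\Id$. Its elements satisfy $\tr\Sigma\le4d$ and, by the Cauchy--Schwarz inequality, $\Sigma\le rD\Sigma\le r\kappa\Id$.

Let $U=U(y)$ be a Haar distributed orthogonal matrix, and let $\Pi$ be the projection onto the span of its first $j$ columns. We will attain
\[
G(A):=\E\max_{\Sigma\in\mathcal D}\tr\big(AU\operatorname{diag}(\Sigma,0)U^\top\big).
\]
For $A\ge0$ we have $G(A)\le r\kappa\,\E\tr(A\Pi)\le4r\tr A$, which gives \eqref{eq.goal}. For all $A$,
\[
G(A)\ge\kappa\,\E\tr(\Pi A\Pi)^+=(1+\ep^2)\Big(\tr A+\frac dj\,\E\|\Pi A\Pi\|_1\Big).
\]
By \eqref{eq.M2}, this is at least $M_\ep(A)$. For $j=d$ use $1+\ep^2\ge2\ep$. Otherwise use Lemma~\ref{lem.compression} and $\sqrt{j/d}\ge84\ep$.

It remains to choose the cost. By the spectral theorem, every $\Sigma\in\mathcal D$ is the covariance of a symmetric law on $\{u\in\R^j\mid|u|^2\le4d\}$. If $n_0=N$, let the cost vanish at the points $x=U(u,0)$ with $|u|^2\le4d$, and impose the side constraint $\int D(uu^\top)\,\d\la\in D\mathcal D$. The possible covariances of $u$ are exactly the elements of $\mathcal D$, so $\widehat G_h=G$.

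If $n_0=d-j$, we use no side constraint. Instead, let the cost vanish at the points
\begin{equation}\label{eq.hidden}
x=U\Big(u,\ \delta h\big(D(uu^\top)-w\big)\Big),\qquad|u|^2\le4d,\quad w\in D\mathcal D,
\end{equation}
where $\delta>0$ is so small that $|x|^2\le5d$. For a centered law on this set, the last $d-j$ coordinates give $\int D(uu^\top)\,\d\la=\int w\,\d\la\in D\mathcal D$. So the covariance of $u$ lies in $\mathcal D$. Conversely, every $\Sigma\in\mathcal D$ occurs, with $w=D\Sigma$. The last $d-j$ coordinates tend to zero uniformly as $h\to0$, whence $\widehat G_h\to G$ locally uniformly.

c) If $\ep^2\log R\le d+N$ or $\ep^2d\le1$, part b) suffices. Assume that neither holds, so that $\log R\ge64d$ and $\ep^{-2}\le d$. Put
\[
j:=\min\Big\{d,\Big\lfloor\frac{\log R}{42\ep^2d}\Big\rfloor\Big\}\ge1,\qquad W:=32\ep^{-2}e^{21\ep^2dj}.
\]
Then $64dW\le2048d^2\sqrt R\le R$. Let $e_0,\dots,e_j\in\R^j$ be the vertices of a centered regular simplex with $|e_l|^2=j$. The uniform law on them has covariance $\Id$. Let $Z=Z(y)$ be a standard Gaussian $d\times j$ matrix. If $Z$ is injective and $|Z|\le8\sqrt d$, assign the cost $W$ to the points $\sqrt{W/j}\,Ze_l$. They satisfy $|x|^2\le R$. Take $\Phi_h=\infty\cdot1_{(1,\infty)}$.

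A centered law must give these $j+1$ points equal mass. If their total mass is $w/W$, its cost is $w$ and its covariance is $wZZ^\top/j$. Conditioning $w$ on $Z$, we find that $\widehat G_h$ equals
\[
G(A):=\sup\Big\{\tfrac1j\,\E\big[w(Z)\tr(AZZ^\top)\big]\,\Big|\,0\le w(Z)\le W1_{\{|Z|\le8\sqrt d\}},\ \E w(Z)\le1\Big\}.
\]
Thus $s(G)^2\le64d/j\le C(1+\ep^2d^2/\log R)$, which is the required bound.

To prove $G\ge M_\ep$, let $|\si-\Id|\le2\ep$, and let $w_\si$ be the density of the law of $\si Z$ with respect to that of $Z$. The eigenvalues $a_l$ of $\si^2$ satisfy $|a_l-1|\le9\ep/2$. A Gaussian integral gives
\[
\E w_\si(\si Z)=\prod_{l=1}^d\big(1-(a_l-1)^2\big)^{-j/2}\le e^{21\ep^2dj}.
\]
Also $\P(|\si Z|>8\sqrt d)\le\P(|Z|>6\sqrt d)\le e^{-8d}\le\ep^2/32$, by $\E|Z|\le2\sqrt d$ and Gaussian concentration. With Markov's inequality, the event
\[
F:=\{w_\si(\si Z)>W\}\cup\{|\si Z|>8\sqrt d\}
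\]
has probability at most $\ep^2/16$. The weight $w(Z):=w_\si(Z)1_{\{w_\si(Z)\le W,\ |Z|\le8\sqrt d\}}$ is admissible and produces the covariance $\si^2-\E[1_F\,\si ZZ^\top\si]/j$. As $\E|Z^\top v|^4\le3j^2|v|^4$, the subtracted matrix has norm at most $\sqrt3\,|\si|^2\sqrt{\P(F)}\le\ep$. Therefore $G(A)\ge M_{2\ep}(A)-\ep\|A\|_1\ge M_\ep(A)$, by \eqref{eq.M2}.
\end{proof}

The costs in this proof depend on $y$ in a merely measurable way. For costs that depend on the displacement alone, our lower bounds apply, but we do not determine the optimal dependence on $\ep$.

\section{Exact representation}\label{sec.exact}

In small dimensions the obstruction comes from rigidity. The function $\tr A^+$ can be an average of Hamiltonians only if they are multiples of it. A single cost that produces it would confine the displacements to a simplex, and a simplex does not allow full variance along every line.

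\begin{theorem}\label{thm.exact}
Consider additive transport penalizations without side constraints that satisfy \textup{(C)}, for arbitrary reference laws.
\begin{enumerate}
\item[a)] For $d=1$, every finite convex nondecreasing $G$ with $G\ge G(0)=0$ is attained.
\item[b)] For $d\ge2$, the function $G(A)=\tr A^+$ is not attained.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Take the even cost $\ph_h(y,x)=G^*(x^2)$, where $G^*(v)=\sup_A(Av-G(A))$. It vanishes at $0$, and (C) holds because $G^*$ is nonnegative and superlinear. Since $G$ is nondecreasing, $\widehat G_h(A)=\sup_{v\ge0}(Av-G^*(v))=G(A)$.

b) Suppose that $\widehat G_{h_i}(A)\to\tr A^+$.

\emph{Step 1: Reduction to costs that do not depend on $y$.}
Write $H_{i,y}$ for $H_y^1$ at $h=h_i$. Let $e_i(y)\ge0$ be the supremum of $\int(c(|x|^2)-c(0)-\ph_{h_i}(y,x))\,\d\la$ over finitely supported $\la\in\Lambda_{h_i}(y)$. Lemma \ref{lem.interchange} and (C) give $\int e_i\,\d\mu_{h_i}\le-c(0)$. For $m\ge1$,
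\[
0\le H_{i,y}(A)\le\frac{H_{i,y}(mA)}m\le\frac{c^*(m|A|)+e_i(y)}m.
\]
Hence the laws of $(H_{i,y},e_i(y))$ under $\mu_{h_i}$ are tight, where convex functions carry the topology of locally uniform convergence. The same bound shows that the variables $H_{i,y}(A)$ are uniformly integrable. A subsequential limit law $\mathcal Q$ therefore satisfies $\int H(A)\,\mathcal Q(\d H,\d e)=\tr A^+$.

Pick $(H,e)$ in the support of $\mathcal Q$ with $H\ne0$. It is a limit of pairs as above. Thus there are costs $\ph_i(x)$ whose Hamiltonians $H_i$ converge to $H$, and a finite $e'$, such that
\begin{equation}\label{eq.ui}
\int c(|x|^2)\,\d\la\le e'+\int\ph_i\,\d\la\quad\text{for all finitely supported centered }\la.
\end{equation}

\emph{Step 2: $H$ is a multiple of $\tr A^+$.}
If $\tr A^+$ is affine on a segment, then so is $H$. Indeed, each convexity defect on that segment is continuous and nonnegative on the support of $\mathcal Q$, and has integral zero. It follows that $H$ is positively homogeneous, is additive on positive semidefinite matrices, and satisfies $H(A)=H(A^+)+H(-A^-)$. The last term vanishes, since $H$ is nonnegative and nondecreasing. So $H(A)=\tr(A^+T)$ for some $T\ge0$.

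Let $v$ be a unit vector, and let $\Sigma$ be a subgradient of $H$ at $2vv^\top-\Id$. Then $0\le\Sigma\le T$ and
\[
\langle\Sigma v,v\rangle-\tr\big((\Id-vv^\top)\Sigma\big)=\langle Tv,v\rangle.
\]
This forces $\Sigma$ to be a multiple of $vv^\top$ and $(T-\Sigma)v=0$. Every $v$ is thus an eigenvector of $T$, so $T$ is a positive multiple of $\Id$. After rescaling $x$, and $c$ accordingly, we may assume that $H_i(A)\to\tr A^+$.

\emph{Step 3: Limits of optimizers.}
Let $\Pi$ be an orthogonal projection. Choose finitely supported centered laws $\la_i$ with
\[
\int\big(\langle(2\Pi-\Id)x,x\rangle-\ph_i\big)\,\d\la_i\to\tr\Pi.
\]
On a fixed finite support this is a linear program with $d+1$ equality constraints, so we may take $\la_i$ with at most $d+1$ atoms. Comparison with $H_i(2(2\Pi-\Id))\to2\tr\Pi$ shows that $\int\ph_i\,\d\la_i\to0$. By \eqref{eq.ui}, a subsequence converges, together with its second moments, to a centered law $\la_\Pi$ with at most $d+1$ atoms. It satisfies
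\begin{equation}\label{eq.optimal}
\int\langle(2\Pi-\Id)x,x\rangle\,\d\la_\Pi=\tr\Pi.
\end{equation}
Call a point \emph{free} if, along the current subsequence, it is the limit of points $z_i$ with $\ph_i(z_i)\to0$. All atoms of $\la_\Pi$ are free. Since $H_i(vv^\top)\to1$ for unit vectors $v$, every limit of covariances of centered laws whose $\ph_i$-costs tend to zero is at most $\Id$.

Apply this first to $\Pi=\Id$. The covariance of $\la_\Id$ is at most $\Id$ and has trace $d$, so it equals $\Id$. Thus $\la_\Id$ charges exactly the vertices $x_0,\dots,x_d$ of a nondegenerate simplex $\Delta$. As $d\ge2$, there is a unit vector $v$ such that no $x_l$ lies on $\R v$ and the numbers $\langle v,x_l\rangle$ are distinct. Pass to a further subsequence to obtain $\la_{vv^\top}$.

\emph{Step 4: The contradiction.}
Let $b_0,\dots,b_d$ be the barycentric coordinates of $\Delta$. Suppose that a free point $z$ lies outside $\Delta$, say $b_0(z)<0$. For small $t>0$,
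\[
\la':=\la_\Id+t\Big(\delta_z-\sum_lb_l(z)\delta_{x_l}\Big)
\]
is a centered law that charges every $x_l$. Replace its atoms by the approximating points, and correct the weights at the vertices by $o(1)$ to keep the mean zero. The costs of these laws tend to zero, so the covariance of $\la'$ is at most that of $\la_\Id$. As $b_0$ is affine,
\[
0\ge\int b_0^2\,\d(\la'-\la_\Id)=t\big(b_0(z)^2-b_0(z)\big)>0.
\]
This is absurd, so $\la_{vv^\top}$ is supported in $\Delta$. For all $x\in\Delta$,
\[
\langle(2vv^\top-\Id)x,x\rangle\le\langle v,x\rangle^2\le\sum_lb_l(x)\langle v,x_l\rangle^2.
\]
By the choice of $v$, the first inequality is strict at the vertices and the second is strict elsewhere. Integrate against $\la_{vv^\top}$. The left-hand side gives $1$ by \eqref{eq.optimal}. The right-hand side gives $\sum_lb_l(0)\langle v,x_l\rangle^2=\int\langle v,x\rangle^2\,\d\la_\Id=1$, a contradiction.
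\end{proof}

\begin{example}[Additivity is needed]
Let $d=2$ and let all $\mu_h$ be atomless. On a set of $y$ of measure $1/2$, assign the cost $2$ to the vertices of a centered equilateral triangle with $|x|^2=4$. On its complement, assign the cost $2$ to the circle $|x|^2=2$. All other $x\ne0$ have infinite cost. The plans with $J_h(\pi)\le1$ have the covariances $w\Id+\Sigma$ with $w\ge0$, $\Sigma\ge0$ and $w+\tr\Sigma\le1$. These are exactly the matrices between $0$ and $\Id$. So this transport ball attains $\tr A^+$ in the plane. By Theorem \ref{thm.nonlinear} with $\ep=1$, applied after doubling $x$, a ball without side constraints that does the same in a large dimension $d$ must have $\log R\ge d^2/C$.
\end{example}

\appendix

\section{Auxiliary results}

\begin{lemma}\label{lem.interchange}
Fix $h$, and let $f$ be a real Borel function on $\{\ph_h<\infty\}$ with $f(y,0)=0$. Let $\widehat f(y)$ be the supremum of $\int f(y,x)\,\la(\d x)$ over all $\la\in\Lambda_h(y)$ that integrate $f(y,\cdot)$. Then finitely supported laws give the same supremum. The function $\widehat f$ is universally measurable, jointly with any Euclidean parameter on which $f$ depends in a jointly Borel way. Moreover,
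\[
\int\widehat f\,\d\mu_h=\sup\bigg\{\int f\,\d\pi\,\bigg|\,\pi\text{ is a plan and }f\in L^1(\pi)\bigg\}.
\]
\end{lemma}

\begin{proof}
The mean of an integrable map into a Euclidean space lies in the convex hull of its range. By Carath\'eodory's theorem, $\la$ can thus be replaced by a law with at most $d+N+2$ atoms of finite cost and the same integrals of $x$, $q_h$ and $f$. So $\widehat f$ is the supremum of a Borel function over the sections of a Borel subset of a Euclidean space. By \cite[Propositions 7.47 and 7.50]{BS}, it is universally measurable, also with a parameter. For each $m\ge1$, the same results give a universally measurable selection $\la_y$ with value at least $\min\{\widehat f(y),m\}-1/m$.

Take a Borel version of this selection. Replace $\la_y$ by $\delta_0$ if its value is negative, or if $|x|+\ph_h+|f|$ exceeds $m'$ at one of its atoms. This gives a plan that integrates $f$. Letting $m'\to\infty$ and then $m\to\infty$ proves the inequality ``$\le$''. The other inequality follows by disintegration.
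\end{proof}

\begin{lemma}\label{lem.compression}
Let $d\ge4$ and $\sqrt d\le j\le d$. If $\Pi$ is the projection onto a uniform random subspace of dimension $j$, then
\[
\E\|\Pi A\Pi\|_1\ge\frac1{42}\Big(\frac jd\Big)^{3/2}\|A\|_1\quad\text{for all }A\in\sym^d.
\]
\end{lemma}

\begin{proof}
By rotation invariance, there are numbers $\omega,\omega'$ with $\E[\Pi vv^\top\Pi]=\omega vv^\top+\omega'\Id$ for all unit vectors $v$. The moments $\E|\Pi v|^2=j/d$ and $\E|\Pi v|^4=j(j+2)/(d(d+2))$ give
\[
\omega=\frac{j(dj+d-2)}{d(d-1)(d+2)}\ge\frac{j^2}{d^2}\ge\frac1{j^2}.
\]
By linearity, $\E[\Pi S_0\Pi]=\omega S_0$ for traceless $S_0\in\sym^d$.

Choose $S\in\sym^d$ with $|S|\le1$ and $\tr(AS)=\|A\|_1$. Write $S=u\Id+S_0$ with $\tr S_0=0$, so that $|u|\le1$ and $|S_0|\le2$. On the sphere, $\langle S_0\theta,\theta\rangle=\langle S\theta,\theta\rangle-u$ is $2$-Lipschitz with mean zero. The norm of a symmetric $j\times j$ matrix is at most twice the maximum of the absolute value of its quadratic form on a $1/4$-net of $S^{j-1}$. Such a net exists with at most $9^j$ points. By (F1), the event $F:=\{|\Pi S_0\Pi|\le20\sqrt{j/d}\}$ therefore fails with probability at most $2\cdot9^je^{-25j/4}\le2e^{-4j}$.

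The random matrix $X:=\frac dju\Pi+\omega^{-1}1_F\Pi S_0\Pi$ satisfies
\[
X=\Pi X\Pi,\qquad|X|\le21(d/j)^{3/2},\qquad|\E X-S|\le4j^2e^{-4j}\le\tfrac12.
\]
Hence $\frac12\|A\|_1\le\E\tr(AX)\le21(d/j)^{3/2}\,\E\|\Pi A\Pi\|_1$.
\end{proof}

\end{document}
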